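# Properly learning univariate Gaussian mixtures requires superpolynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

The density of a mixture of $k$ Gaussians on the line can be estimated to total variation error $\varepsilon$ in time nearly linear in $k/\varepsilon^2$. It has been an open question whether time $\mathrm{poly}(k,1/\varepsilon)$ suffices when the estimate must itself be a mixture of $k$ Gaussians. We give a negative answer under the randomized exponential time hypothesis: every such learner needs time $(k/\varepsilon)^{\tilde\Omega(\log(k/\varepsilon))}$. The bound holds when the data come exactly from a mixture of $k$ Gaussians, and the sample size is limited only by the running time. The proof constructs a multiscale mixture that can cancel any sufficiently small smooth perturbation to superpolynomial accuracy, but cannot cancel a slightly larger one. This turns a hard approximate fitting problem into a noiseless learning problem.

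## 1 Introduction

Fitting a Gaussian mixture to one-dimensional data is among the oldest tasks in statistics (Pearson, 1894). As a density estimation problem it is cheap. A mixture of $k$ Gaussians can be learned to error $\varepsilon$ with $\tilde O(k/\varepsilon^2)$ samples and time, if the estimate may be a piecewise polynomial (Acharya et al., 2017). Usually, however, one wants $k$ weights, means and variances. For this *proper* learning problem, the algorithm of Li and Schmidt (2017) takes time

$$\big(k\log(1/\varepsilon)\big)^{O(k^4)}+\tilde O(k/\varepsilon^2),$$

and the other published bounds that we know are also exponential in $k$.

Whether proper learning is possible in time $\mathrm{poly}(k,1/\varepsilon)$ has remained open (Diakonikolas, 2016; Li and Schmidt, 2017). The usual routes to a lower bound are unavailable. There is no high-dimensional space in which to hide a secret, and the density itself is easy to learn. Moreover, a reduction must produce a density that is superpolynomially close to a mixture of $k$ Gaussians, without knowing that mixture.

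Our contributions are:

1. An absorption theorem and a rigidity theorem. They give a mixture that cancels small perturbations almost exactly, while none of its components can be moved elsewhere to cancel larger ones (Section 4).
2. An encoding of 3SAT in such a mixture (Section 5).
3. A lower bound of $(k/\varepsilon)^{\tilde\Omega(\log(k/\varepsilon))}$ for proper learning, under the randomized exponential time hypothesis (Section 6).

The proofs are in the appendices.

## 2 Problem Setting

**Proper learning.** Let $\varphi_t$ be the density of $\mathcal N(0,t)$, and let $\varphi=\varphi_1$. A *Gaussian sum* is a function $h=\sum_j c_j\varphi_{t_j}(\cdot-\mu_j)$ with real coefficients. Its $j$th term has center $\mu_j$ and width $\sqrt{t_j}$. Its *mass* is $\sum_j|c_j|$. It is *positive* if every $c_j>0$. A *$k$-mixture* is a positive Gaussian sum of mass one with at most $k$ terms.

**Definition 1.** A *proper learner* receives $k$, $\varepsilon$ and independent samples from an unknown $k$-mixture. With probability at least $2/3$, it outputs a $k$-mixture within total variation distance $\varepsilon$ of the unknown one.

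The learner may be randomized. It reads the binary expansions of its samples, and we count bit operations.

**Assumption 1** (Randomized exponential time hypothesis). For some $c>0$, no bounded-error randomized algorithm decides 3SAT on formulas with $n$ clauses in time $O(2^{cn})$.

By sparsification, this is equivalent to the version that counts variables (Impagliazzo et al., 2001; Dell et al., 2014).

**Clusters and moments.** Define the heat polynomials by $e^{az+bz^2/2}=\sum_l H_l(a,b)z^l/l!$. They satisfy $\partial_bH_l=\frac12\partial_a^2H_l$. A *cluster* is a finitely supported positive measure $\nu$ on $\mathbb R^2$. Its *size* is its number of atoms, and its *moments* are $m_l(\nu)=\int H_l\,d\nu$. For a small *spread* $\rho>0$, the cluster defines a Gaussian sum

$$G_\rho[\nu]=\int\varphi_{1+\rho^2b}(\cdot-\rho a)\,d\nu(a,b)=\sum_{l\le m}\rho^l\,m_l(\nu)\,\psi_l+O(\rho^{m+1}),\qquad \psi_l=\frac{(-1)^l\varphi^{(l)}}{l!}.\tag{1}$$

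This is Taylor's formula in $\rho$. For fixed $m$ and bounded clusters, the remainder bound holds in $L^1$ and $L^\infty$. It also holds for the derivatives of the remainder in the weights and atoms.

**Notation.** All asymptotics refer to a large power of two $r$. Put $\ell=\log_2r$ and

$$B=r^{\ell},\quad R=\sqrt r\,\ell^2,\quad E=e^{R^2},\quad L=r\ell^{12},\quad \eta=e^{-L},\quad W=30\sqrt L,\quad N=\lfloor L/\ell^{3/2}\rfloor .$$

We write $X\lesssim Y$ for $X\le e^{o(L)}Y$, and call a quantity *negligible* if its absolute value is $\lesssim\eta^{10}$. Note that $B$ exceeds every fixed power of $r$, that $B^{O(r\ell)}=E^{o(1)}$, and that $E\lesssim1$ and $r^{O(N)}\lesssim1$. The *distance* between parameter points $(\mu,t)$ and $(\mu',t')$ is $\max(|\mu-\mu'|,|t-t'|^{1/2})$. The letters $c,C$ denote positive absolute constants.

## 3 Related Works

**Algorithms for proper learning.** Feldman et al. (2006), Daskalakis and Kamath (2014) and Acharya et al. (2014) generate candidate mixtures and select among them. The number of candidates is exponential in $k$. Li and Schmidt (2017) instead fit a mixture to a density estimate by solving polynomial inequalities. For location mixtures with fixed $k$, He and Cheng (2026) obtain sharp statistical rates in polynomial time, with an exponent that depends on $k$. On the line, time polynomial in $k$ is possible if the output may have many more than $k$ components (Bhaskara et al., 2015).

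**Lower bounds.** Recovering the parameters of a univariate mixture can require exponentially many samples (Moitra and Valiant, 2010). This does not obstruct proper learning, where any mixture with nearly the right density is acceptable. Density estimation is hard for statistical query algorithms (Diakonikolas et al., 2017) and under lattice assumptions (Bruna et al., 2021; Gupte et al., 2022), but these results need growing dimension. We know of no published computational lower bound for the problem in Definition 1.

**Tools.** Kalai et al. (2010) used the heat equation to count the zeros of Gaussian sums. We use their bound and the underlying principle of Sturm (see Angenent, 1988). Our two-atom calculation is a special case of Pearson's moment equations. Lemma 3 is a signed version of moment matching by Carathéodory elimination (Tchakaloff, 1957), combined with a local Taylor bound as in Wang et al. (2026, Theorem 3). Routing a formula through a sparse network is a standard device in lower bounds (see Marx, 2010).

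## 4 Absorption and Rigidity Theorems

### 4.1 Small Clusters Can Be Rigid

A cluster of size three has nine parameters. We need one for which eight moments already confine all the atoms to a bounded set. The ninth moment can then be adjusted, but only within a bounded range.

**Theorem 1** (Basic clusters). There are clusters with algebraic weights and atoms as follows: the *single* $\delta_{(0,0)}$; a *pair*, of size two, which has two *states* with equal $m_0,\dots,m_5$ and different $m_6$; and a *triple*, of size three. If $\nu$ is any of these and $\kappa$ is its size, then:

1. The map from weights and atoms to $(m_0,\dots,m_{3\kappa-1})$ is a local diffeomorphism at $\nu$.
2. Suppose a cluster has size at most $\kappa$, and its moments $m_0,\dots,m_{2\kappa+1}$ are within $\delta\le c$ of those of $\nu$. Then it has exactly $\kappa$ atoms, all in $[-C,C]^2$. If $\kappa=2$, its parameters are within $C\delta$ of one of the two states.

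When $r$ triples are placed side by side, the difference between eight and nine moments becomes a difference in spatial reach. Let $V_m$ be the span of the functions $\psi_l(\cdot-jr^{-3})$ with $0\le l<m$ and $0\le j<r$.

**Theorem 2** (Reach).

1. If $v\in V_8$ and $x^2\ge17r$, then $|v(x)|\le Ce^{-cx^2}\|v\|_2$.
2. If $y^2\le17r$, there is $\Pi_y\in V_9$ with $\|\varphi(\cdot-y)-\Pi_y\|_1\le e^{-cr}$. Its coefficients are continuous in $y$ and bounded by $r^{O(r)}$.

Now tile the line with cells of length $2\sqrt{17r}$, each carrying $r$ triples. With all nine moments, the triples can cancel a small smooth function up to a factor $e^{-cr}$. With only the first eight, they have almost no effect at the cell boundaries. The amplitude they can cancel is therefore limited by the range of the ninth moment.

### 4.2 Layered Mixtures

Let $I=r+3$, and define the scales

$$\sigma_1=B^3,\qquad\sigma_2=1,\qquad\sigma_3=1/E,\qquad\sigma_{i+1}=\sigma_i/B^3\quad(i\ge3).$$

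A *site* of layer $i$ consists of a position $y$, a basic cluster $\nu$ and a spread $\rho$. It contributes the function $G_\rho[\nu]((x-y)/\sigma_i)$. In the *units of layer $i$*, we measure $x$ in multiples of $\sigma_i$ and leave function values unchanged.

**Definition 2.** A *layered mixture* is a function $f=\beta+f_1+\dots+f_I$, where $f_i$ is the sum over the sites of layer $i$, subject to the following conditions.

- The sites of layers 1–3 lie in $[-B^4,B^4]$. Each is a single, or a pair of spread $\eta^{4/3+o(1)}$. In the units of each layer, its sites are $r^{-3}$-separated, and every interval of length $W$ contains $O(WR)$ of them.
- For $i\ge4$, the line is tiled by cells of length $2\sqrt{17r}\,\sigma_i$. Every cell that meets $[-iB^4,iB^4]$ carries $r$ triples of spread $\eta$, at offsets $jr^{-3}\sigma_i$ from its center, $0\le j<r$.
- $\beta$ is a positive Gaussian sum with unit variances, centers in $[-B^4,B^4]$ and mass $\lesssim\eta^8$.

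The *budget* $k$ is the total size of all sites. It does not count the terms of $\beta$.

Layers $i\ge4$ satisfy the same separation and counting conditions as the first three. We have $k=E^{1+o(1)}$ and $1\le\|f\|_1\le E^{o(1)}$.

**Theorem 3** (Absorption). Let $F^\circ$ be a positive Gaussian sum with as many terms as $f_1+f_2+f_3$, with centers in $[-2B^4,2B^4]$ and widths in $[\sigma_3/2,2\sigma_1]$. If

$$\|F^\circ-\beta-f_1-f_2-f_3\|_1\le\eta^8E^{-9/8},$$

then some positive Gaussian sum $F^*$ with $k$ terms satisfies $\|F^*-f\|_1\le e^{-cr^2}$.

For the converse, consider a site at $y$, in the units of its layer. Its *box* is the set of parameter points within distance $r^{-4}$ of $(y,1)$. The *local moments* of a collection of terms are $\sum_jc_jH_l(\mu_j-y,t_j-1)$. A Gaussian sum $F$ *matches* the site if two conditions hold: the number of terms of $F$ in the box equals the size of the site, and their local moments of orders $0,\dots,7$ differ from those of the site by $\lesssim\eta^8$.

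**Theorem 4** (Rigidity). Let $F$ be a positive Gaussian sum with at most $k$ terms and $\|F-f\|_1\le\eta^{20}$. Then $F$ matches every site. Moreover, if $F_i$ collects its terms in the boxes of layer $i$, then

$$\|F_1+F_2+F_3-\beta-f_1-f_2-f_3\|_\infty\le8^r\eta^8 .$$

Each of the $r$ absorbing layers thus gains a factor $e^{cr}$ in Theorem 3 and loses only a constant factor in Theorem 4. This gives the superpolynomial gap between the accuracies $e^{-cr^2}$ and $\eta^{20}=e^{-\tilde O(r)}$.

## 5 Encoding Satisfiability

It remains to place a hard problem in the first three layers. Perturbations of layer 1 represent $O(r\ell)$ real variables that are shared by all constraints. The pairs of layer 2 represent bits, and their overlapping tails add up weighted sums of these bits. Layer 3 is a fine lattice with small gaps around chosen points, called *probes*. It can cancel the first two layers away from the probes, so the fit is tested only at the probes.

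**Theorem 5** (Encoding). To every 3CNF formula with at most $r^2/4$ clauses one can associate a layered mixture $f$, whose parameters are computable to $p$ bits in time $\mathrm{poly}(k,p)$, such that:

1. If the formula is satisfiable, some positive Gaussian sum $F^*$ with $k$ terms satisfies $\|F^*-f\|_1\le e^{-cr^2}$.
2. From any positive Gaussian sum $F$ with at most $k$ terms and $\|F-f\|_1\le\eta^{20}$, a satisfying assignment can be computed in polynomial time.

## 6 Hardness of Proper Learning

If the formula is satisfiable, a learner with far fewer than $e^{cr^2}$ samples cannot distinguish $f$ from $F^*$, after both are normalized. Its output must then reveal a satisfying assignment.

**Theorem 6** (Main theorem). Under Assumption 1, there is $c>0$ such that no proper learner for univariate Gaussian mixtures runs in time

$$\exp\left(\frac{c\,\log^2(k/\varepsilon)}{(\log\log(k/\varepsilon))^{24}}\right)$$

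for all sufficiently large $k/\varepsilon$. This holds even if the learner is only required to work when $k\le1/\varepsilon$. In particular, no proper learner runs in time $\mathrm{poly}(k,1/\varepsilon)$.

## 7 Discussion and Outlook

Under Assumption 1, proper and improper learning of Gaussian mixtures have different complexity already in one dimension and without noise. The lower bound also applies to agnostic proper learners, since they must handle the noiseless case.

We do not prove a matching upper bound. The construction uses many different variances and an error $\varepsilon$ much smaller than $1/k$, so it says nothing about a common variance or constant accuracy. It also uses the exact budget of $k$ components. A natural next question is how many additional components are needed to restore polynomial running time.

## A Lemmas and Proofs of Theorems

### A.1 Zeros and compression

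We use two standard facts about polynomials. Markov's inequality states that a polynomial $P$ of degree $d$ satisfies $\max|P'|\le2d^2\max|P|/\lambda$ on an interval of length $\lambda$. Next, consider Hermite interpolation with $d$ conditions at $\delta$-separated nodes in $[-2,2]$, where $\delta\le1$. By Newton's formula, its fundamental polynomials have coefficients at most $(2/\delta)^{O(d)}$.

**Lemma 1** (Sturm). Let $g(x,t)$ solve $\partial_tg=\frac12\partial_x^2g$ on an open time interval. Suppose $g(\cdot,t)$ is a real polynomial of fixed degree $d$, or such a polynomial times a Gaussian. Give a real zero of multiplicity $m$ the *charge* $2\lfloor m/2\rfloor$. As $t$ increases past the time of a zero, the number of nearby real zeros drops by its charge. Hence, for every $\tau$, the total charge at times before $\tau$ plus the number of real zeros of $g(\cdot,\tau)$, with multiplicity, is at most $d$.

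*Proof.* At a zero $(x_0,t_0)$ of multiplicity $m$, the functions $\delta^{-m}g(x_0+\delta x,t_0\pm\delta^2)$ converge as $\delta\to0$ to a nonzero multiple of $H_m(x,\pm1)$, locally uniformly in complex $x$. The polynomial $H_m(\cdot,-1)$ has $m$ simple real zeros. The polynomial $H_m(\cdot,1)$ has $m$ simple zeros, of which $m\bmod2$ are real. Apply Hurwitz's theorem, and note that nonreal zeros stay nonreal at nearby times. ∎

**Lemma 2** (Kalai et al., 2010). A Gaussian sum with $n\ge1$ terms has at most $2(n-1)$ sign changes.

The cited result bounds the number of zeros when the variances are distinct. Sign changes persist under small perturbations, which gives the general case.

**Lemma 3** (Compression). Let $h$ be a Gaussian sum of mass $M$ whose widths are at least $s$. On any interval of length $\lambda$, it is uniformly within $(2M/s)(\lambda/s)^d/\sqrt{d!}$ of a Gaussian sum with at most $d$ terms.

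*Proof.* If there are more than $d$ terms, their vectors of Taylor coefficients of orders $0,\dots,d-1$ at the midpoint are linearly dependent. Move the coefficients along this dependence, in a direction that does not increase the mass, until one vanishes. Repeat until at most $d$ terms remain. The claim follows from Taylor's theorem and $\|\varphi^{(d)}\|_\infty\le\sqrt{d!}$. ∎

### A.2 Theorem 1

**Clusters of size two.** With $u=a^2+b$, the polynomials $H_2,\dots,H_6$ are

$$u,\quad 3au-2a^3,\quad 3u^2-2a^4,\quad 15au^2-20a^3u+6a^5,\quad 15u^3-30a^4u+16a^6 .$$

Consider a cluster of size at most two with $(m_0,\dots,m_3)=(1,0,0,1)$. The coordinate $a$ takes two values, since otherwise $a=0$ and $m_3=0$. On the support we can therefore write $u=\lambda a$ and $a^2=sa+q$, with $q>0$. The numbers $(\lambda,s,q)$ are smooth coordinates on clusters with two values of $a$ and $(m_0,m_1,m_2)=(1,0,0)$. The integrals of $a^2,\dots,a^6$ are

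$$q,\quad qs,\quad q(s^2+q),\quad q(s^3+2sq),\quad q(s^4+3s^2q+q^2).$$

Thus $m_4=q(3\lambda^2-2s^2-2q)$. Suppose $m_4=0$. Then $\lambda\ne0$, and with $y=s/\lambda$ we have $\theta:=q/\lambda^2=\frac32-y^2>0$. Substitution gives

$$m_3=\lambda^3\theta(3-2y),\qquad m_5=-3\lambda^5\theta P(y),\qquad m_6=\lambda^6\theta\,(36-30y+O(\theta)),$$

where $P(y)=2y^3-11y+10$. On $y^2\le3/2$, the polynomial $P$ decreases to $10-4\sqrt6>0$. The condition $m_3=1$ determines $\lambda>0$ from $y$, and then

$$m_5^3=-\frac{27P(y)^3}{\theta^2(3-2y)^5}<0.\tag{2}$$

**The pair.** The rational function (2) tends to $-\infty$ at both ends of the interval $y^2<3/2$. For a large integer $K$, the equation $m_5=-K$ therefore has exactly two solutions. Both are simple, and one is near each end. At the two ends, $m_6^2m_3/m_5^3$ tends to the distinct values $-(3\pm\sqrt6)/4$. So the two solutions have different $m_6$ when $K$ is large. Fix such a $K$, and take these solutions as the states.

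At either state, $\partial m_4/\partial q=-2q\ne0$. On the surface $m_4=0$ we have $\partial m_3/\partial\lambda\ne0$ at fixed $y$, and $m_5$ has nonzero derivative along the curve $m_3=1$. Hence $(\lambda,s,q)\mapsto(m_3,m_4,m_5)$ is nonsingular. Rescaling the weights and translating the atoms multiplies $\sum_lm_lz^l/l!$ by $we^{az+bz^2/2}$, which adjusts $m_0,m_1,m_2$ freely. This proves part 1 for the pair, and also for the single.

**The triple.** The sequence $(1,0,1,1,3,10)$ has a positive definite $3\times3$ Hankel matrix. Gaussian quadrature gives three distinct nodes $a_j$ and positive weights with these ordinary moments of orders $0,\dots,5$. Place the atoms at $(a_j,-1)$. Then $(m_0,\dots,m_5)=(1,0,0,1,0,0)$.

For $g$ in the span of $H_0,\dots,H_8$, the derivatives of $\int g\,d\nu$ in the nine parameters are nonzero multiples of $g$, $\partial_ag$ and $\partial_a^2g$ at the atoms. If all of them vanish, then $g(\cdot,-1)$ has nine zeros, so $g=0$. This proves part 1.

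**Rigidity.** First observe:

(∗) If $\kappa'<\kappa$, no cluster of size at most $\kappa'$ shares the moments $m_0,\dots,m_{2\kappa'+1}$ of $\nu$.

For $\kappa'=0$ this follows from $m_0=1$. For $\kappa'=1$ it follows from $m_3=1$, and for $\kappa'=2$ from (2).

Let $m=2\kappa+1$. Take clusters $\nu_n$ of size at most $\kappa$ whose moments through order $m$ converge to those of $\nu$. Their weights are bounded by $m_0(\nu_n)$. Along a subsequence, $j$ atoms tend to infinity, and the rest converge to a cluster $\nu'$ of size at most $\kappa-j$.

In the span of $H_0,\dots,H_m$, choose a subspace of dimension $m+1-2j$ whose elements satisfy $g=\partial_ag=0$ at the escaping atoms. Pass to a subsequence along which these subspaces converge. Let $g\neq0$ belong to the limit, let $d$ be its degree in $a$, and choose $g_n\to g$ from the subspaces.

For a large fixed $T$, the polynomial $g(\cdot,-T)$ has $d$ simple real zeros. The polynomial $g(\cdot,T)$ has simple zeros, of which $d\bmod2$ are real. For $|b|\le T$, all zeros of $g(\cdot,b)$ lie inside a fixed disc. By Hurwitz's theorem and Lemma 1, for large $n$ the function $g_n$ has total charge $2\lfloor d/2\rfloor$ in a fixed bounded region. It has further charge at least $2j$ at the escaping atoms. Thus $2\lfloor d/2\rfloor+2j\le m$. Since $m$ is odd, $d\le m-2j$.

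By dimension, the limit subspace is the span of $H_0,\dots,H_{m-2j}$. For each $g$ in it, $\int g_n\,d\nu_n$ tends both to $\int g\,d\nu$ and to $\int g\,d\nu'$. Now (∗) forces $j=0$, and forces $\nu'$ to have size $\kappa$. This proves the claims on size and boundedness. If $\kappa=2$, then $\nu'$ is one of the two states, and part 1 gives the bound $C\delta$. ∎

### A.3 Theorem 2

Let $\Phi(z)=e^{z^2/4}\varphi(\cdot-z)$. This is an entire $L^1$-valued function with $\|\Phi(z)\|_1=e^{|z|^2/4}$. Up to a constant factor, it equals $\sum_mz^mh_m/\sqrt{2^mm!}$, where $h_m$ are the orthonormal Hermite functions. The space $V_m$ is spanned by the derivatives of $\Phi$ of order less than $m$ at the nodes $y_j=jr^{-3}\in[0,r^{-2}]$.

**Part 1.** Put $n=8r$ and write $v=\sum_mv_mh_m$. Then $v_m=\Lambda(z^m)/\sqrt{2^mm!}$ for a linear functional $\Lambda$ that annihilates every multiple of $\prod_j(z-y_j)^8$. Hence

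$$|v_m|\le\sum_{i=1}^n\binom ni r^{-2i}|v_{m-i}|\qquad(m\ge n).$$

Since $(1+2r^{-2})^n-1\le1$, induction gives $|v_m|\le2^{n-m}\|v\|_2$. It follows that $\sum_me^{m/5}v_m^2\le Ce^{n/5}\|v\|_2^2$. Mehler's formula gives $\sum_me^{-m/5}h_m(x)^2=Ce^{-x^2\tanh(1/10)}$. By Cauchy–Schwarz, for $x^2\ge17r$,

$$v(x)^2\le Ce^{1.6r-0.099x^2}\|v\|_2^2\le Ce^{-0.004x^2}\|v\|_2^2 .$$

**Part 2.** Put $Q(z)=\prod_j(z-y_j)^9$. Let $\Pi_y$ be $e^{-y^2/4}$ times the value at $y$ of the Hermite interpolant of $\Phi$ at the zeros of $Q$. Its coefficients are at most $r^{O(r)}$. Hermite's remainder formula gives

$$\varphi(\cdot-y)-\Pi_y=\frac{e^{-y^2/4}}{2\pi i}\oint_{|z|^2=18r}\frac{Q(y)\,\Phi(z)}{Q(z)(z-y)}\,dz .$$

Put $s=(|y|+r^{-2})^2/(18r)\le0.95$. The $L^1$ norm of the right side is at most $C(se^{1-s})^{9r/2}\le e^{-cr}$. ∎

### A.4 Theorem 3

Put $u_3=F^\circ-\beta-f_1-f_2-f_3$. For $i=4,\dots,I$ we perturb $f_i$ to $F_i^*$ and set $u_i=u_{i-1}+F_i^*-f_i$. We maintain

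$$\|u_{i-1}\|_1/\sigma_i\le\eta^8E^{-1/9},\tag{3}$$

which holds for $i=4$.

Work in the units of layer $i$. The Gaussian sum $u_{i-1}$ has mass $\lesssim1$ and widths at least $B^3/2$. Reducing every variance by one gives $\tilde u$ with $u_{i-1}=\tilde u*\varphi$.

Fix a smooth compactly supported function $\chi$ equal to one on $[-1,1]$, and use it to split $\tilde u$ in frequency. The low-frequency part is $u_{i-1}$ convolved with the fixed Schwartz function whose Fourier transform is $\chi(\omega)e^{\omega^2/2}$. The high-frequency part of a Gaussian of variance $t\ge B^2$ has $L^1$ norm at most $C\|(1-\chi)e^{-t\omega^2/2}\|_{H^1}\le e^{-t/4}$. Therefore

$$\|\tilde u\|_1\le C\|u_{i-1}\|_1+e^{-B}.$$

By the bounds on centers and widths, the integral of $|\tilde u|$ outside the occupied cells is at most $e^{-B}$.

For each occupied cell $J$, integrate the translated approximants $\Pi_y$ of Theorem 2 against $\tilde u(y)$ over $J$, and call the result $v_J$. Then

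$$\Big\|u_{i-1}-\sum_Jv_J\Big\|_1\le e^{-cr}\|\tilde u\|_1+e^{-B}.$$

The coefficients of $v_J$ are at most $z_J=r^{O(r)}\int_J|\tilde u|$, which is $o(\eta^8)$ by (3).

By Theorem 1(1), we can move the parameters of each triple in $J$ by $O(z_J/\eta^8)$ so that the terms of order at most 8 in (1) change, in total, by exactly $-v_J$. The weights stay positive. The remainder of each triple changes by $O(\eta z_J)$ in $L^1$. Hence, in the original units,

$$\|u_i\|_1\le e^{-cr}\|u_{i-1}\|_1+2e^{-B},$$

with a smaller $c$. This preserves (3), because $B^3e^{-cr}=o(1)$. After $r$ layers, $F^*=F^\circ+\sum_{i\ge4}F_i^*$ has the required accuracy. ∎

### A.5 Deconvolution lemma

For a Gaussian sum $h$, write $h^{[\tau]}=\sum_{t_j>\tau}c_j\varphi_{t_j-\tau}(\cdot-\mu_j)$.

**Lemma 4.** Let $h$ have mass $\lesssim1$, and let $\tau\in[1/2,2]$ differ from all its variances. Suppose that:

1. $|h|\lesssim\eta^8$ on some interval of length $r^{-4}$ in $[-1,1]$;
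2. at most $N$ terms have $t_j<\tau$ and $|\mu_j|\le W$;
3. on $[-W,W]$, the function $h^{[\tau]}$ is uniformly within $\eta^9$ of a Gaussian sum $\tilde h$ that has at most $N$ sign changes there.

Then $|h^{[\tau]}(x)|\lesssim\eta^8$ whenever $|x|\le1$ and all terms are at distance at least $r^{-20}$ from $(x,\tau)$.

*Proof.* Let $x_0$ be the midpoint of the interval in condition 1, and put $s=r^{-5}$. Let $n_1$ count the distinct parameter points in condition 2, and let $n_2$ count the sign changes in condition 3. Put $d=2n_1+n_2$. By linear algebra, there is a nonzero function

$$g(x,t)=\sum_{j=0}^da_j\,\partial_x^j\varphi_{s^2+t}(x-x_0)=p_t(x)\,\varphi_{s^2+t}(x-x_0)$$

such that $g=\partial_xg=0$ at the $n_1$ points, and $g(\cdot,\tau)$ vanishes at the $n_2$ sign changes. Each of the $n_1$ points has charge at least two. By Lemma 1, the $n_2$ zeros are simple and are the only real zeros of $g(\cdot,\tau)$. We may therefore assume that $g(\cdot,\tau)\tilde h\ge0$ on $[-W,W]$.

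Normalize the largest coefficient of $p_\tau$ to have modulus one. Converting between monomials and Gaussian derivatives costs a factor $r^{O(d)}\lesssim1$. Hence

$$|g(x,t)|\lesssim(1+|x|)^d\varphi_{s^2+t}(x-x_0)\qquad(0\le t\le\tau).$$

In particular, $\|g(\cdot,t)\|_1\lesssim1$. Also, $g(x,t)$ is negligible for $|x|\ge W$, and $g(x,0)$ is negligible outside the interval in condition 1. The semigroup property gives

$$\int h\,g(\cdot,0)=\sum_{t_j<\tau}c_j\,g(\mu_j,t_j)+\int h^{[\tau]}g(\cdot,\tau).$$

The left side is $\lesssim\eta^8$ in absolute value. The sum is negligible, and so is the part of the last integral over $|x|>W$. Since $g(\cdot,\tau)$ has the sign of $\tilde h$, we obtain

$$\int_{-W}^W|h^{[\tau]}|\,|g(\cdot,\tau)|\lesssim\eta^8.\tag{4}$$

Let $x$ be as in the statement, and put $\gamma=r^{-20}$. Each Gaussian in $h^{[\tau]}$ has width at least $\gamma$ or has its center at least $\gamma$ from $x$. In both cases it is bounded by $C/\gamma$ on the complex disc of radius $\gamma/4$ about $x$. So on $[x-\gamma/8,x+\gamma/8]$, the function $h^{[\tau]}$ is within $\eta^9$ of a polynomial $P$ of degree $O(L)$.

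By Markov's inequality, $|P|$ is at least half its maximum on a subinterval of length $r^{-O(1)}$. On that subinterval $\int|g(\cdot,\tau)|\ge r^{-O(d+1)}$, by the interpolation bound and Markov's inequality applied to $p_\tau$. Now (4) gives $\max|P|\lesssim\eta^8$. ∎

### A.6 Theorem 4

Merge coincident terms of $F$. Give a term *class* $i\in\{1,\dots,I\}$ if its width lies in $[B\sigma_{i+1},B\sigma_i)$. Wider terms have class $0$, and narrower terms have class $I+1$. In this proof, $F_i$ denotes the sum of the terms of class $i$. The boxes are disjoint, and those of layer $i$ contain only terms of class $i$.

A site is *full* if the number of terms of $F$ in its box equals its size, and *overfull* if that number is larger. A term of $F$ is a *stray* unless it lies in the box of a full site. Let $X$ be the number of strays. We will show that $X=0$.

Define

$$u_i=F_0+\sum_{j=1}^i(F_j-f_j)-\mathbf 1_{\{i\ge3\}}\beta,\qquad w_i=u_i-(F_i-f_i).$$

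In the units of layer $i$, both have mass $\lesssim1$, and all widths in $w_i$ are at least $B$. Let $\Omega_i$ be the set of points at least $B^2\sigma_{i+1}$ from the center of every stray of class greater than $i$.

Put $\gamma_m=r^{-4-4m}$ for $0\le m\le4$. For each layer, in its units, and each $m\ge1$, fix two *levels* $\tau_m^\pm\in1\pm[2\gamma_m^2,3\gamma_m^2]$ that differ from all variances. Call a site of layer $i$ *good* if, in these units and with the site at the origin:

- (a) $\Omega_i$ contains an interval of length $r^{-4}$ in $[-1,1]$;
- (b) $u_i$ satisfies conditions 2 and 3 of Lemma 4 at all eight levels.

**Step 1: at most $o(1)\cdot X$ sites are not good.**

In the units of layer $i$, each stray removes an interval of radius at most $1/B$ from $\Omega_i$. A site that fails (a) therefore has at least $cr^4$ strays centered within distance 2. Each stray is counted for $O(WR)$ sites per layer. So $O(XIWR/r^4)=o(1)X$ sites fail (a).

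For (b), fix a layer and split the line into blocks of length $BW$. For a given block, let $S$ count the strays of class $i$ centered within $2BW$ of it. Call the terms of $f_i$ and the non-stray terms of $F_i$ *regular*. An interval of length $O(W)$ contains $O(WR)=o(N)$ of their centers.

On the window of radius $W$ around a site in the block, $u_i^{[\tau]}$ has three parts, up to a negligible error. They come from the regular terms within $2W$ of the site, from the $S$ strays, and from $w_i$. By Lemma 3, we can replace $w_i^{[\tau]}$ with negligible error by $O(L/\log B)=o(N)$ terms on one window. We can also replace it by $O(L)$ terms simultaneously on all windows of the block.

If $S\le N/10$, the first replacement and Lemma 2 show that every site in the block satisfies (b).

Suppose $S>N/10$. Choose a maximal $4W$-separated family of sites in the block that fail (b). A site that fails condition 2 has at least $N/2$ strays in its window, so at most $2S/N$ members fail this way. Suppose $n$ members fail condition 3 at a given level. Form one Gaussian sum from their regular terms, the $S$ strays and the second replacement. It has more than $N$ sign changes in each of $n$ disjoint windows. By Lemma 2,

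$$nN\le O(nWR+S+L),\qquad\text{so}\qquad n=O((S+L)/N).$$

By maximality, the number of sites in the block that fail (b) is

$$O\big(WR(S+L)/N\big)=O\big(S\cdot WRL/N^2\big)=O(S/\ell).$$

Each stray has one class and is counted in $O(1)$ blocks. This proves Step 1. The argument also shows that a site of layer $i$ is good if no stray of class at least $i$ is centered within $3BW\sigma_i$ of it.

**Step 2: if $|u_i|\lesssim\eta^8$ on $\Omega_i$, every good site of layer $i$ is overfull or matched.**

Take a good site that is not overfull, and place it at the origin. Its box contains at most three terms of $F$. So for some $m\in\{1,\dots,4\}$, no term of $u_i$ has distance from $(0,1)$ in $(\gamma_m,\gamma_{m-1}]$. Put $\gamma=\gamma_m$ and $\tau^\pm=\tau_m^\pm$. Let $h$ consist of the terms of $u_i$ within distance $\gamma$ of $(0,1)$. These are some of the terms of $F$ in the box, minus the terms of the site.

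Lemma 4 gives $|u_i^{[\tau^\pm]}(x)|\lesssim\eta^8$ for $|x|\le r^2\gamma$. Moreover,

$$u_i^{[\tau^-]}=h^{[\tau^-]}+u_i^{[\tau^+]}*\varphi_{\tau^+-\tau^-}+\text{other terms},$$

where the other terms have width $O(\gamma)$ and centers at least $r^4\gamma$ from the origin. Therefore $|h^{[\tau^-]}|\lesssim\eta^8$ on $|x|\le r^2\gamma/2$. Its tails outside this interval are negligible. Integrating against $H_l(x,\tau^--1)$ shows that the local moments of $h$ of orders $l\le7$ are $\lesssim\eta^8$.

For a pair or a triple, rescale by the spread. The moment errors through order $2\kappa+1$ become $\lesssim\eta$, so Theorem 1(2) applies. The site is matched, and the terms in its box are within distance $O(\eta)$ of $(0,1)$. For a single, the first three local moments give the same conclusion, with $|\mu|,|t-1|\lesssim\eta^8$.

**Step 3: $|u_i|\lesssim\eta^8$ on $\Omega_i$ for every $i$.**

We use downward induction. For $i\ge3$ we prove the sharper bound $|u_i|\le e_i$, where

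$$e_I=\eta^8,\qquad e_{i-1}=5(e_i+r^2\eta^8).$$

These numbers satisfy $e_i\le8^r\eta^8$.

On the $\sigma_{I+1}$-neighborhood of a point of $\Omega_I$, the function $F_{I+1}$ is at most $e^{-B}$. So $\int|u_I|\le2\eta^{20}$ over that neighborhood. Since $u_I$ has Lipschitz constant $\lesssim1$, its value at the point is negligible. This is the base case.

Now fix a point of $\Omega_{i-1}$ and make it the origin, in the units of layer $i$. The interval $[-B^2/2,B^2/2]$ lies in $\Omega_i$. Its sites are good and their boxes contain no strays, so Step 2 shows that they are matched. Apply (1) at these sites. On $[-B^2/4,B^2/4]$ we obtain

$$\Big|F_i-f_i-\sum_{\text{sites }|y|\le B^2/2}\ \sum_{l\le7}z_{y,l}\,\psi_l(\cdot-y)\Big|\le r^2\eta^8,\qquad|z_{y,l}|\lesssim\eta^8.\tag{5}$$

Indeed, the $O(WR)$ sites within $W$ of a given point each contribute a remainder $O(\eta^8)$, and everything else is negligible. Hence $|w_i(0)|\lesssim\eta^8$. Since $|\beta|\lesssim\eta^8$, this completes the induction step for $i\le3$.

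Let $i\ge4$, so that $w_i=u_{i-1}$. Put $e=e_i+r^2\eta^8$, and let $P=2\sqrt{17r}$ be the cell length. Group the sum in (5) by cells. This gives functions $v_J$ in translates of $V_8$, with $v_J=0$ for unoccupied cells, such that

$$\Big|w_i+\sum_Jv_J\Big|\le e\quad\text{on }[-B^2/4,B^2/4].$$

For $0\le j\le B/16$, let $U_j$ be the supremum of $|w_i|$ on $|x|\le B^2/8-jB$. Let $Y_j$ be the maximum of $\|v_J\|_2$ over the cells centered in that interval. Both are $\lesssim1$.

By Theorem 2(1), $\|v_J\|_2\le2\|v_J\|_{L^2(J)}$. The same theorem bounds the contribution of the other cells on $J$, and the contribution of all cells at a cell boundary. Thus

$$Y_{j+1}\le2\sqrt P\,\big(2e+U_j+e^{-cr}Y_j\big).$$

It also gives $|w_i|\le(1+o(1))e+e^{-cr}Y_j$ at the cell boundaries within $P$ of the $(j+1)$th interval.

On an interval of length $B/2$, the function $w_i$ is within $\eta^9$ in $C^1$ of a Taylor polynomial of degree $O(L)$. By Markov's inequality, $|w_i'|\le O(L^2/B)U_j+2\eta^9$ between those boundaries. Hence

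$$U_{j+1}\le(1+o(1))e+e^{-cr}Y_j+O(PL^2/B)\,U_j .$$

Together, these bounds give

$$U_{j+1}+Y_{j+1}/r\le2e+\tfrac12\,(U_j+Y_j/r).$$

After $B/16$ iterations, $|w_i(0)|\le5e=e_{i-1}$.

**Step 4: counting.**

By Steps 2 and 3, every good site is full or overfull. Since $F$ has at most $k$ terms, $X$ is at most the total size of the sites that are not full. The size of an overfull site is at most $3/4$ of the number of terms in its box, and all those terms are strays. With Step 1,

$$X\le\tfrac34X+o(1)X .$$

So $X=0$. Every site is then good and matched, $F_0=0$, and $\Omega_3=\mathbb R$. The bound $|u_3|\le8^r\eta^8$ completes the proof. ∎

## B The Reduction

### B.1 From formulas to linear checks

A *check* is an equation

$$\langle v,\xi\rangle+\sum_mc_mz_m=c_0 .\tag{6}$$

The vector $\xi\in\mathbb R^D$ is shared by all checks. Each check has its own bits $z_m\in\{0,1\}$.

**Lemma 5.** From a 3CNF formula with at most $r^2/4$ clauses, one can compute in polynomial time $O(r\ell)$ checks with the following properties. The dimension $D=O(r\ell)$ is divisible by three. Each check has $O(r)$ bits and integer coefficients of size $2^{O(r)}$, with $c_0\ge0$ and all other $c_m\neq0$. For every coordinate there is a *range check* $\xi_j-\sum_{m=1}^r2^{m-1}z_m=0$. If the formula is satisfiable, the checks have an exact solution. Conversely, the bits of any solution with errors at most $2^{-3r}$ yield a satisfying assignment.

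*Proof.* Repeat clauses until there are $r^2/4$. Give each clause four consecutive positions: three for the values of its variables, and one unused. Let $\pi$ be a permutation of the $r^2$ positions that cycles through the occurrences of each variable. We seek a $\pi$-invariant bit string that satisfies every clause.

By Beneš (1965), every permutation of $\{0,1\}^{2\ell}$ is an efficiently computable product of $4\ell-1$ permutations, each of which changes only one fixed address bit. Apply this to $\pi$. Introduce the intermediate strings, identify the last with the first, and cut each into blocks of $r$ bits. Each block is a selection of bits from at most two blocks of the previous string. A clause says that its three literals sum to one plus two slack bits. We obtain $O(r\ell)$ systems, each consisting of $O(r)$ linear equations on at most three blocks and some slack bits. Every residual lies in $[-3,3]$.

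Let $\xi_j$ represent the binary value of block $j$, adding dummy blocks so that $3\mid D$. Include the range checks. Give each system private copies of its blocks $j_h$, where $0\le h\le2$, and impose

$$\sum_h2^{hr}\big(\text{value of copy }h-\xi_{j_h}\big)+2^{3r}\sum_{e\ge0}8^e\cdot(\text{residual of equation }e)=0 .$$

Here the residuals are evaluated on the copies. For integers $\xi_j\in[0,2^r)$, reading this equation from the lowest digit shows that all the differences and residuals vanish. Every bit has a nonzero coefficient, and a change of sign makes $c_0\ge0$.

In an approximate solution, each $\xi_j$ is within $2^{-3r}$ of the integer given by its range check. Rounding changes every check by $O(2^{-r})$. The errors are then integers of modulus less than one, so they vanish. ∎

### B.2 Theorem 5

Put $A=\eta^8E^{1/4}$.

**Layer 1.** Place singles at $\mu_j=3j\sigma_1/D$ for $1\le j\le D/3$. Index the coordinates of $\xi$ by pairs $(j,l)$ with $0\le l\le2$, and put

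$$p_\xi(x)=A\sum_{j,l}\xi_{j,l}\,\psi_l\big((x-\mu_j)/\sigma_1\big).$$

**Multipliers.** Consider a check with $T$ bits. Put $M=D+T$, and index its bits by $D<m\le M$. Give it the *link probes* $x_m=x_0+2Rm$ for $0\le m\le M$. Place all the checks in $[0,\sigma_1]$, at least $4R$ apart. We choose multipliers with

$$\sum_{m=0}^M\alpha_m\,p_\xi(x_m)=A\langle v,\xi\rangle\quad\text{for all }\xi,\qquad1\le|\alpha_m|\le E^{o(1)},\tag{7}$$

such that $\alpha_0,\dots,\alpha_D$ alternate in sign, $\alpha_D>0$, and $\alpha_m=1$ for $m>D$.

To construct them, write

$$\frac{p_\xi(x_m)}{A\,\varphi(x_m/\sigma_1)}=\sum_jP_j(m)\,\zeta_j^m,\qquad\zeta_j=e^{2R\mu_j/\sigma_1^2}.$$

Each $P_j$ has degree at most two. The map from $\xi_{j,\cdot}$ to $P_j$ is triangular, with inverse of norm $B^{O(1)}$. The nodes $\zeta_j\in[1,2]$ are $B^{-4}$-separated. By Hermite interpolation at these nodes, $A\xi$ is a linear function of $p_\xi(x_0),\dots,p_\xi(x_{D-1})$ with coefficients at most $B^{O(D)}=E^{o(1)}$.

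We can therefore solve the identity in (7) with $\alpha_D=0$ and $\alpha_m=1$ for $m>D$. The coefficients of $\prod_j(\zeta-\zeta_j)^3$, with the $m$th divided by $\varphi(x_m/\sigma_1)$, solve the homogeneous identity on the probes $x_0,\dots,x_D$. They alternate in sign, have moduli between $1$ and $2^{O(D)}$, and the last is positive. Adding a sufficiently large multiple of them, of size $E^{o(1)}$, gives the required multipliers.

**Layer 2 and $\beta$.** For $1\le m\le M$, place a site at $o_m+\delta_m$, where

$$o_m=x_m-R,\qquad\delta_m=\frac1{2R}\log\Big|\frac{\alpha_{m-1}}{\alpha_m}\Big|=o(R).$$

For $m\le D$ it is a single, and we put $\omega_m(y)=y^2-1$ and $c_m=z_m=0$. For $m>D$ it is a pair, and we put $\omega_m(y)=y(y^2-1)(y^2-4)$. Its *inner probes* are the points $o_m+y$ with $\omega_m(y)=0$. The signs of the multipliers and the choice of $\delta_m$ give

$$\Lambda_m:=\alpha_m\omega_m(R)\varphi(R-\delta_m)=-\alpha_{m-1}\omega_m(-R)\varphi(R+\delta_m),\qquad|\Lambda_m|=E^{-1/2+o(1)}.$$

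Put $\chi_m=Ac_m/(2R\Lambda_m)$. At a pair, label the states $\nu^0,\nu^1$ and choose the spread $\rho$ so that

$$\rho^6\big(m_6(\nu^1)-m_6(\nu^0)\big)/6!=\chi_m .$$

Then $\rho=\eta^{4/3+o(1)}$. The layer $f_2$ uses the state $\nu^0$. Each check contributes $Ac_0\,\varphi(x-x_M)/\varphi(0)$ to $\beta$.

**Layer 3.** Let $\Delta=\sigma_3/R$. Place a single at every point of $\Delta\mathbb Z\cap[-B^4,B^4]$ that is at least $W\sigma_3$ from all probes.

This defines a layered mixture. Its parameters are obtained from fixed algebraic numbers by elementary functions and linear algebra with the bounds above, so they are computable as claimed.

**Values at the probes.** Given $\xi$, bits $z_m$, real numbers $\lambda_m$ and polynomials $q_m$ with $\deg q_m<\deg\omega_m$, define

$$d_m(o_m+y)=\big[\omega_m(y)(\lambda_m+\chi_mz_my)+q_m(y)\big]\varphi(y-\delta_m),\qquad u=p_\xi+\sum d_m-\beta .$$

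The sum runs over the sites of all checks. At a single, the bracket is an arbitrary polynomial of degree at most two. At a pair, it is an arbitrary polynomial of degree at most six whose coefficient of $y^6$ is $\chi_mz_m$.

Within one check, put $J_m^\pm=\Lambda_m(\chi_mz_mR\pm\lambda_m)$ and $J_0^+=J_{M+1}^-=0$. Define

$$K_m=\alpha_mp_\xi(x_m)+J_m^++J_{m+1}^--Ac_0\mathbf 1_{\{m=M\}}.$$

Since $J_m^++J_m^-=Ac_mz_m$, identity (7) gives

$$\sum_{m=0}^MK_m=A\Big(\langle v,\xi\rangle+\sum_{m\ge1}c_mz_m-c_0\Big).\tag{8}$$

Let $Z$ be the largest modulus of a coefficient of any bracket, over all checks. Define $Z'$ in the same way for the $q_m$. Gaussian decay gives

$$|\alpha_mu(x_m)-K_m|\le E^{o(1)}\big((A+Z')E^{-1/2}+ZE^{-2}\big).\tag{9}$$

At an inner probe $x=o_m+y$, it gives

$$|u(x)-p_\xi(x)-q_m(y)\varphi(y-\delta_m)|\le E^{o(1)}\big(AE^{-1/2}+ZE^{-2}\big),\tag{10}$$

and there $\varphi(y-\delta_m)=E^{-o(1)}$.

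**Proof of part 1.** Take an exact solution of the checks. Choose $q_m$ so that $q_m(y)\varphi(y-\delta_m)=-p_\xi(o_m+y)$ at the inner probes. Choose $\lambda_1,\dots,\lambda_M$ in turn so that $K_0=\dots=K_{M-1}=0$. Then $K_M=0$ by (8). We have $Z'\le AE^{o(1)}$ and $Z\le AE^{1/2+o(1)}$. By (9) and (10), $|u|\le AE^{-1/2+o(1)}$ at every probe. Also,

$$|u^{(j)}(x)|\le AE^{1/2+o(1)}e^{-|x|/\sigma_1}\qquad(j=0,1,2).\tag{11}$$

By Theorem 1(1) and (1), perturbations of layers 1 and 2 realize $p_\xi+\sum d_m$ up to an $L^1$ error $\lesssim\eta^9$. For a single, we adjust three local moments by $\lesssim\eta^8$. For a pair, we start from the state $\nu^{z_m}$ and adjust $m_0,\dots,m_5$ by $\lesssim\eta^8/\rho^5$, which is at most $\eta$. The resulting error is $O(\rho^6\eta+\rho^7)$.

In layer 3, subtract $\Delta u(y)$ from the weight $\sigma_3$ of the term at $y$. The weights stay positive. By Poisson summation,

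$$\Delta\sum_{y\in\Delta\mathbb Z}\varphi_{\sigma_3^2}(x-y)=1+O(E^{-2}),\qquad\Delta\sum_{y\in\Delta\mathbb Z}(y-x)\varphi_{\sigma_3^2}(x-y)=O(E^{-2}).$$

Expand $u(y)$ about $x$, with a second-order remainder bounded by (11). This gives

$$\Big\|u-\Delta\sum_{y\in\Delta\mathbb Z}u(y)\varphi_{\sigma_3^2}(\cdot-y)\Big\|_1\le AE^{-3/2+o(1)}.$$

Only $E^{o(1)}$ lattice points are omitted near the probes, and $|u|\le AE^{-1/2+o(1)}$ at each of them. They contribute at most $AE^{-3/2+o(1)}$ in $L^1$. The contribution of the points outside $[-B^4,B^4]$ is negligible. The total error is at most $\eta^8E^{-5/4+o(1)}$, so Theorem 3 applies.

**Proof of part 2.** By Theorem 4, $F$ matches every site. At a pair, the rescaled moments through order five have error $\lesssim\eta^{4/3}$. By Theorem 1(2), the rescaled cluster is within $O(\eta)$ of one of the states. Let $z_m$ be the label of that state. These bits can be read from $F$ in polynomial time.

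By (1), there are real $\xi$, $\lambda_m$ and $q_m$ for which $F_1+F_2-f_1-f_2-\beta$ differs from $u$ by $\lesssim\eta^9$, uniformly. Both $F_3$ and $f_3$ are negligible at the probes. Theorem 4 therefore gives

$$|u|\le2\cdot8^r\eta^8=AE^{-1/4+o(1)}\quad\text{at every probe}.$$

Put $\Xi=A\max(1,\|\xi\|_\infty)$. Interpolation in (10) gives $Z'\le E^{o(1)}(\Xi+ZE^{-2})$. Then (9) gives

$$|K_m|\le E^{o(1)}\big(\Xi E^{-1/4}+ZE^{-2}\big).$$

The partial sum $K_0+\dots+K_{m-1}$ equals $J_m^-$ plus terms of total size at most $\Xi E^{o(1)}$. This bounds $\lambda_m$, and yields $Z\le E^{1/2+o(1)}(\Xi+ZE^{-2})$. Hence $Z\le\Xi E^{1/2+o(1)}$.

By (8), every check holds with error at most $(\Xi/A)E^{-1/4+o(1)}$. The range checks now force $\Xi/A\le2^{r+1}$. So all errors are below $2^{-3r}$, and Lemma 5 gives a satisfying assignment. ∎

### B.3 Theorem 6

Suppose a learner meets the stated time bound with constant $c_*$. Given a formula with $n$ clauses, choose a power of two $r$ with $4n\le r^2<16n$. Construct $f$ and $k$ by Theorem 5, and put $\varepsilon=2^{-31L}\le\eta^{21}$. Then $k\le1/\varepsilon$ and $\log(k/\varepsilon)=\Theta(r\ell^{12})$. The learner's time bound is therefore some $T\le e^{Cc_*r^2}$.

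Run the learner for at most $T$ steps on samples from $f/\|f\|_1$. This is an explicit mixture with $k+O(r\ell)$ components. The digits that the learner reads can be simulated in time $\mathrm{poly}(k,T)$ with total variation error $o(1)$. Multiply the output by $\|f\|_1$ to obtain $F$, apply the procedure of Theorem 5(2), and accept only if it returns a satisfying assignment.

An unsatisfiable formula is never accepted. Suppose the formula is satisfiable. By Theorem 5(1), $f/\|f\|_1$ is within $O(e^{-cr^2})$ in total variation of a $k$-mixture. If $c_*$ is small enough, the laws of $T$ samples from the two distributions differ by $o(1)$. So with probability $2/3-o(1)$,

$$\|F-f\|_1\le\|f\|_1\big(2\varepsilon+O(e^{-cr^2})\big)\le\eta^{20},$$

and the formula is accepted.

Two independent runs decide 3SAT with bounded error in time $\mathrm{poly}(k,T)=e^{O(c_*n)+o(n)}$. For sufficiently small $c_*$, this contradicts Assumption 1. ∎
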